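# REMOVING THE ITERATED LOGARITHM FROM THE EXPECTED LENGTH OF CONFIDENCE SEQUENCES FOR A SMOOTH DENSITY IN A RIGHT CENSORED MODEL

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We use recursive kernel estimators to build a confidence sequence for the value of a lifetime density at a point, under independent right censoring with an unknown continuous law. Coverage is nonasymptotic and holds at all sample sizes simultaneously, for every density whose first order Taylor remainder on a given window is at most $Lu^2$, with $L$ known. Suppose that the density is positive at the point and that follow-up extends beyond the window. If the second order remainder is $O(u^2/(\log\log(1/|u|))^2)$, the expected length is $O(n^{-2/5})$. This is the fixed sample rate, with no iterated logarithm, and no weaker monotone bound on the remainder permits it. Without the remainder condition, we find the exact worst case constant at the rate $(\log\log n/n)^{2/5}$. On classes with a slightly smaller remainder, and when the bound $L$ is not tight, the expected time needed to exclude a nearby false value can be brought arbitrarily close to Wald's lower bound at a fixed confidence level.

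*Keywords.* Recursive kernel estimates, density, right censored data, confidence sequence, law of the iterated logarithm, tests of power one

*2020 Mathematics Subject Classification.* Primary 62G15, 62L12; Secondary 62G07, 62N01

## 1. INTRODUCTION

Kernel methods are a standard way of estimating a lifetime density from right censored observations [6, 16]. Their recursive versions go back to [23] and were gathered into one family in [2]. They are designed for data that arrive over time. Under censoring, rates of convergence were obtained in [12]. Mezhoud, Leulmi and Leulmi [15] then established asymptotic normality and derived confidence intervals, with sequential applications in view.

A recursive estimate is consulted repeatedly, and the study may be stopped because of what it shows. A limit theorem at one sample size gives no protection in this situation. What is needed is a confidence sequence [5], that is, a sequence of sets which with probability at least $1-\alpha$ contains the target at every sample size. The sharpest standard constructions replace $1/n$ by $\log\log n/n$ in the length [10]. In regular parametric problems this price is unavoidable. It was established in [9] for the duration of sequential tests and in [8] for time-uniform error bounds; see [1] for work on composite hypotheses.

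For censored data, time-uniform bands for the distribution function are given in [11] when the censoring law is known. The closest work to ours is that of Musta and Patilea [17], who obtain band sequences for a conditional hazard function from one-pass estimators. Their setting includes covariates and whole curves. Their guarantee for the hazard is asymptotic, and their rate is optimal up to a logarithmic factor. To our knowledge, the optimal length of a confidence sequence for a density has not been determined, even for complete data.

We answer this question for the class of densities whose first order Taylor remainder at $t$ is at most $Lu^2$, with $L$ known. We construct a confidence sequence that is valid on the whole class for every continuous censoring law. When $f(t)>0$ and follow-up is long enough, we prove the following.

* If the second order remainder of $f$ is $O(u^2/(\log\log(1/|u|))^2)$, the expected length is $O(n^{-2/5})$. Continuous monitoring then costs nothing in the rate. Among monotone bounds on the remainder, this one is the exact threshold.
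* In the worst case over the class the iterated logarithm is necessary, and we find its exact constant.
* Below the threshold, and when $L$ is not tight for $f$, a nearby false value is excluded in an expected time arbitrarily close to Wald's bound. That bound applies even to a procedure designed with knowledge of $f$ and of the censoring law.

The reason is as follows. A fixed smooth density can be estimated faster than the minimax rate [4]. This cannot improve the rate of a valid interval [13], but it can tell the statistician which test to run. For a candidate value $\theta$, a preliminary estimator finds the distance from $\theta$ to $f(t)$ well before $\theta$ can be rejected. Almost all of $\alpha$ is then spent on one bandwidth, chosen for this $\theta$, instead of being spread over infinitely many. A poor choice affects only the speed of rejection.

Several ingredients are classical. The allowance for the largest bias follows [3, 7], and the role of the Epanechnikov kernel for this class comes from [19]. Tests of power one tuned by an estimator appear in [18], and tuning that depends on the candidate value appears in [22]. Our worst case upper bound uses the stitching idea of [5, 10]. The lower bounds use changes of measure in the tradition of [9, 13, 21].

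Section 2 describes the model and the construction. Section 3 states its properties and Section 4 the matching lower bounds. The proofs are collected in Section 5.

## 2. ESTIMATION FRAME

Let $T$ be a positive lifetime with density $f$. Let $C$ be an independent positive censoring time with continuous survival function $G(y)=\mathbb P(C>y)$. The case $G\equiv1$ of complete data is allowed. We observe i.i.d. copies $(Y_i,\delta_i)$ of $Y=\min(T,C)$ and $\delta=\mathbb I_{\{T\le C\}}$.

Fix a point $t$, with the time unit chosen so that $t>1$. Fix also $L>0$ and $\alpha\in(0,1/2)$. Let $\mathcal F$ be the set of densities $g$ on $(0,\infty)$ such that, for some real $b$,
$$|g(t+u)-g(t)-bu|\le Lu^2,\qquad |u|\le1. \tag{2.1}$$
Integrating (2.1) gives $g(t)\le M:=\frac12+\frac L3$. Adding the inequalities at $u$ and $-u$ gives $g\le2(M+L)$ on $[t-1,t+1]$.

A *confidence sequence* is a sequence of sets $I_n$, each a measurable function of the first $n$ observations, such that
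$$\mathbb P_{g,G}\big(g(t)\in I_n\text{ for all }n\ge1\big)\ge1-\alpha \tag{2.2}$$
for every $g\in\mathcal F$ and every continuous $G$. The *length* $|I_n|$ is the diameter of $I_n$. The *exclusion time* of a value $\theta$ is $\tau_\theta=\inf\{n:\theta\notin I_n\}$.

### 2.1. Preliminary estimators

The construction has two tuning constants, $\varepsilon\in(0,1/20]$ and an integer $j_0\ge4$. For each *stage* $j\ge j_0$, put
$$\Delta_j=(1+\varepsilon)^{-j},\qquad s_j=\lceil\varepsilon\Delta_j^{-5/2}\rceil,\qquad \beta_j=\varepsilon^{-4}\Delta_j^{1/2}\log j,\qquad v_j=\frac1{j\log^2j}.$$
Note that $\sum_{j\ge4} v_j\le1$. We take $j_0$ large enough that $\beta_j\le1$ and $\Delta_j\le\min(\varepsilon,L)$ for all $j\ge j_0$.

Stage $j$ starts when $s_j$ observations are available. Define
$$\hat H_j(y)=\frac1{s_j}\sum_{i\le s_j}\mathbb I_{\{Y_i\ge y\}},\qquad \hat G_j(y)=\exp\Big(-\frac1{s_j}\sum_{i\le s_j}\frac{(1-\delta_i)\mathbb I_{\{Y_i\le y\}}}{\hat H_j(Y_i)}\Big),$$
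$$d_j=\Big(\frac1{2s_j}\log\frac{4s_j^4}{\varepsilon\alpha v_j}\Big)^{1/2},\qquad \rho_j=\frac{6d_j}{\hat H_j(t+1)^2}\in(0,\infty].$$
Thus $\hat G_j$ is the exponential Nelson–Aalen estimator of $G$, and $\rho_j$ will bound its relative error.

We use two kernels supported on $[-1,1]$,
$$K(u)=\tfrac34(1-u^2),\qquad K^*(u)=\tfrac38(3-5u^2).$$
Both integrate to one, and $\int u^2K=\frac15$, $\int K^2=\frac35$, $\int u^2K^*=0$. For a kernel $k$, write
$$X_{i,j}(k,h)=\frac{\delta_i}{h\,\hat G_j(Y_i)}\,k\Big(\frac{t-Y_i}{h}\Big).$$
With $\Pi_D$ denoting projection on an interval $D$, set
$$\hat f_j=\Pi_{[0,M]}\Big(\frac1{s_j}\sum_{i\le s_j}X_{i,j}(K^*,\beta_j)\Big),\qquad \check f_j=\frac1{s_j}\sum_{i\le s_j}X_{i,j}(K,\Delta_j^{1/4}), \tag{2.3}$$
$$\hat q_j=\Pi_{[-L,L]}\big(5\Delta_j^{-1/2}(\check f_j-\hat f_j)\big),\qquad \hat\sigma_j^2=\frac{\max(\hat f_j,\Delta_j)}{\hat G_j(t)}.$$
The statistics $\hat f_j$, $\hat q_j$ and $\hat\sigma_j^2$ estimate $f(t)$, $f''(t)/2$ and $f(t)/G(t)$.

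### 2.2. Recursive tests

A test is specified by a stage $j$, a sign $\nu\in\{-1,1\}$ and a number $\Lambda\ge\min(\varepsilon,L)$. The last two may depend on the first $s_j$ observations. Put
$$h=\sqrt{\Delta_j/\Lambda},\qquad \lambda=\frac{4\Delta_jh}{3\hat\sigma_j^2},\qquad U=\frac3{4h\hat G_j(t+h)},$$
$$B=\frac{Lh^2}5+2\rho_j(M+L),\qquad V(\theta)=\frac45\,U(\theta+Lh^2)\,e^{\rho_j+\lambda U}.$$
The test runs the recursive kernel estimator
$$f_n=f_{n-1}+\frac{X_{n,j}(K,h)-f_{n-1}}{n-s_j},\qquad n>s_j,\qquad f_{s_j}=0.$$
At level $\gamma$, the test $(j,\nu,\Lambda)$ rejects $\theta$ at the first $n>s_j$ for which
$$S_n(\theta):=(n-s_j)\Big\{\lambda\nu(\theta-f_n)-\lambda B-\frac{\lambda^2V(\theta)}2\Big\}\ge\log\frac1\gamma. \tag{2.4}$$
If $\rho_j>1$, the tests of stage $j$ never reject.

### 2.3. The confidence sequence

Each $\theta\in[0,M]$ is submitted to two families of tests.

**(a)** For $m\ge1$, let
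$$J_m(\theta)=\inf\{j\ge j_0:|\theta-\hat f_j|\ge m\Delta_j\}.$$
If $j=J_m(\theta)$ is finite, run the test $(j,\nu,L+\nu\hat q_j+\varepsilon)$ with $\nu=\operatorname{sign}(\theta-\hat f_j)$ at level $\gamma_m$, where
$$\gamma_1=(1-3\varepsilon)\alpha,\qquad \gamma_m=\frac{\varepsilon\alpha}{m(m-1)}\quad(m\ge2).$$

**(b)** For every $j\ge j_0$ and both signs $\nu$, run the test $(j,\nu,L)$ at level $\varepsilon\alpha v_j/2$.

Let $\hat I_n$ be the set of $\theta\in[0,M]$ that have not been rejected by time $n$. These sets decrease with $n$. Since $S_n$ is affine in $\theta$, each is a finite union of intervals. At time $n$ there are $O(\log n)$ running recursions. Past observations are needed only at the geometrically spaced times $s_j$.

## 3. RESULTS

Write $\operatorname{ll}(u)=\log\log(1/|u|)$ for small $u\neq0$. We use the following assumptions.

**(F.1):** $f\in\mathcal F$, $f(t)>0$ and $\mathbb P(Y>t+1)>0$.

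**(F.2):** For some $b$ and $q$, $\ f(t+u)=f(t)+bu+qu^2+O\big(u^2/\operatorname{ll}(u)^2\big)$ as $u\to0$.

**(F.3):** $f$ satisfies (2.1) with a constant smaller than $L$.

Assumption (F.2) is only slightly stronger than the twice differentiability at $t$ assumed in [15]. It holds with $q=f''(t)/2$ if $f''$ is Hölder continuous of any order near $t$, or even if $f''$ has a logarithmic modulus of continuity. Assumptions (F.1) and (F.2) imply $|q|\le L$. Assumption (F.3) is used only for lower bounds.

For a nondecreasing function $\eta:(0,1]\to(0,\infty)$, let $\mathcal F_\eta$ be the set of $f\in\mathcal F$ such that, for some $b$ and $q$,
$$|f(t+u)-f(t)-bu-qu^2|\le\eta(|u|)\,u^2,\qquad 0<|u|\le1.$$
Finally, put
$$\sigma^2=\frac{f(t)}{G(t)},\qquad w_n=\Big(\frac{15}8\,\sigma^2\sqrt L\ \frac{\log\log n}n\Big)^{2/5},\qquad W_\nu=\frac{15}8\,\sigma^2\sqrt{L+\nu q}\ \log\frac1\alpha .$$

**Theorem 3.1.** *For every admissible choice of $\varepsilon$ and $j_0$, the following hold.*

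*(i) $(\hat I_n)$ is a confidence sequence in the sense of (2.2).*

*(ii) Under (F.1), $\ \limsup_n|\hat I_n|/(2w_n)\le1+\varepsilon$ almost surely.*

*(iii) Under (F.1) and (F.2),*
$$\mathbb E|\hat I_n|=O(n^{-2/5}).$$

**Theorem 3.2.** *Let $\eta$ be nondecreasing with $\eta(u)\operatorname{ll}(u)^2\to0$ as $u\to0$, and let $p_0,\zeta>0$. There are $\varepsilon$ and $j_0$, depending only on $(\eta,p_0,\zeta,L,\alpha)$, with the following property. For every $f\in\mathcal F_\eta$ and every continuous $G$ such that $f(t)>0$ and $\mathbb P(Y>t+1)\ge p_0$, the exclusion times of $(\hat I_n)$ satisfy*
$$\limsup_{\Delta\downarrow0}\ \Delta^{5/2}\,\mathbb E\,\tau_{f(t)+\nu\Delta}\le W_\nu+\zeta,\qquad\nu=\pm1.$$

**Remark 3.3.**

* Coverage does not depend on (F.2). That assumption only improves the length.
* The same sequence satisfies (ii) and (iii) of Theorem 3.1. It uses neither $G$ nor the constant implicit in (F.2).
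* The level $\alpha$ is fixed in Theorem 3.2. This is the regime in which parametric tests lose an iterated logarithm against Wald's bound [9].
* The statements on length are asymptotic. The numerical constants of Section 2 were chosen to keep the proofs short and have not been tuned for small samples.

### 3.1. Application to sequential confidence intervals

Let $\bar I_n$ be the convex hull of $\hat I_n$. It is an interval with the same length, so Theorem 3.1 applies to it. Theorem 3.2 concerns the sets $\hat I_n$ themselves.

**Corollary 3.4.** *For every $f\in\mathcal F$ and every finite random sample size $N$, we have $\mathbb P(f(t)\in\bar I_N)\ge1-\alpha$. Under (F.1) and (F.2), the first time at which $|\bar I_n|\le d$ has expectation $O(d^{-5/2})$ as $d\to0$.*

In particular, the required precision may be chosen after looking at the data without affecting coverage.

## 4. OPTIMALITY STUDY

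In this section $G$ is fixed. We consider any sequence $(I_n)$ that satisfies (2.2) for this $G$ and all $g\in\mathcal F$. The bounds therefore apply to procedures that know $G$.

### 4.1. Bounds at a given smooth density

**Theorem 4.1.** *Assume (F.1), (F.2) and (F.3). Then:*

*(i) $\liminf_n n^{2/5}\,\mathbb E|I_n|>0$.*

*(ii) $\liminf_{\Delta\downarrow0}\Delta^{5/2}\,\mathbb E\,\tau_{f(t)+\nu\Delta}\ge W_\nu$ for $\nu=\pm1$.*

*(iii) With probability at least $1-2\alpha$, $\ \limsup_n|I_n|/w_n>0$.*

Parts (i) and (ii) are the bounds of Low [13] and Wald [21], evaluated in our model. They show that the rate in Theorem 3.1(iii) and the constant in Theorem 3.2 are optimal. The proof of (i) uses coverage at a single sample size only.

Part (iii) shows that a valid sequence must still become long at rare random times. In particular, the rate $n^{-2/5}$ cannot be reached by an interval whose length is almost surely equivalent to a deterministic sequence.

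### 4.2. The worst case and the smoothness threshold

**Theorem 4.2.** *Assume $G(t+1)>0$.*

*(i) For every $\zeta>0$, there is a density $f$ satisfying (F.1) such that*
$$\limsup_n\ \mathbb P\big(|I_n|\ge2(1-\zeta)w_n\big)\ge1-\alpha-\zeta.$$

*(ii) Let $\eta$ be nondecreasing with $\limsup_{u\to0}\eta(u)\operatorname{ll}(u)^2=\infty$. There is $f\in\mathcal F_\eta$ satisfying (F.1) for which $n^{2/5}|I_n|$ is not bounded in probability.*

By (i) and Theorem 3.1(ii), $2w_n$ is the exact worst case length, constant included. By (ii) and Theorem 3.1(iii), a confidence sequence with length $O_{\mathbb P}(n^{-2/5})$ at every $f\in\mathcal F_\eta$ satisfying (F.1) exists **if and only if**
$$\eta(u)=O\big((\log\log(1/u))^{-2}\big),\qquad u\to0.$$

## 5. APPENDIX

Let $\mathcal A_j$ be the $\sigma$-field of the first $s_j$ observations. The letters $A$ and $c$ denote positive constants that may change from line to line. Under a density $g$, we have $\mathbb E[\delta\varphi(Y)]=\int\varphi gG$ for bounded $\varphi$.

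### 5.1. Coverage

**Lemma 5.1.** *For every $g\in\mathcal F$ and continuous $G$, there are events $\Omega_j\in\mathcal A_j$ with $\mathbb P(\Omega_j^c)\le\varepsilon\alpha v_js_j^{-4}$ such that, on $\Omega_j\cap\{\rho_j\le1\}$,*
$$\sup_{y\le t+1}\big|\log\hat G_j(y)-\log G(y)\big|\le\rho_j.$$
*If $\mathbb P(Y>t+1)\ge p_0>0$, then $\rho_j\le\Delta_j^{9/8}$ on $\Omega_j$ for all $j\ge j_1=j_1(\varepsilon,\alpha,p_0)$.*

*Proof.* Let $H(y)=\mathbb P(Y\ge y)$ and $H^0(y)=\mathbb P(Y\le y,\delta=0)$, and let $\hat H^0_j$ be the empirical version of $H^0$. Define
$$\Omega_j=\{\|\hat H_j-H\|_\infty\le d_j,\ \|\hat H_j^0-H^0\|_\infty\le d_j\}.$$
By [14], an empirical distribution function based on $s$ observations has uniform error above $d$ with probability at most $2e^{-2sd^2}$. This gives the bound on $\mathbb P(\Omega_j^c)$.

Put $\hat p=\hat H_j(t+1)$. On $\Omega_j\cap\{\rho_j\le1\}$ we have $H(t+1)\ge\hat p/2>0$. For $y\le t+1$ we have $-\log G(y)=\int_0^ydH^0/H$. The error is therefore at most
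$$\int_0^y\Big|\frac1{\hat H_j}-\frac1H\Big|\,d\hat H_j^0+\Big|\int_0^y\frac{d(\hat H_j^0-H^0)}H\Big|\le\frac{2d_j}{\hat p^2}+\frac{4d_j}{\hat p}\le\rho_j,$$
where the second integral is bounded by integration by parts. The last assertion follows from $d_j=O(\Delta_j^{5/4}\sqrt j)$. ∎

**Proof of Theorem 3.1(i).** Let $\theta=g(t)$ and consider a test of stage $j$. Work conditionally on $\mathcal A_j$, on the event $\Omega_j\cap\{\rho_j\le1\}$. The variables $X_i=X_{i,j}(K,h)$, $i>s_j$, are then i.i.d. with values in $[0,U]$.

By (2.1) and the symmetry of $K$,
$$\Big|\int K(v)g(t-hv)\,dv-\theta\Big|\le\frac{Lh^2}5,\qquad \int K^2(v)g(t-hv)\,dv\le\frac35(\theta+Lh^2).$$
Lemma 5.1 and $e^{\rho_j}-1\le2\rho_j$ now give
$$|\mathbb E(X_i\mid\mathcal A_j)-\theta|\le B,\qquad e^{\lambda U}\,\mathbb E(X_i^2\mid\mathcal A_j)\le V(\theta). \tag{5.1}$$
Since $e^x\le1+x+x^2e^{|x|}/2$,
$$\mathbb E\big(e^{-\lambda\nu X_i}\mid\mathcal A_j\big)\le\exp\big(-\lambda\nu\theta+\lambda B+\lambda^2V(\theta)/2\big).$$
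Hence $\exp S_n(\theta)$ is a nonnegative supermartingale starting from one. By Ville's inequality [20], it ever reaches $1/\gamma$ with conditional probability at most $\gamma$.

For fixed $m$, the events $\{J_m(\theta)=j\}\in\mathcal A_j$ are disjoint. So the $m$-th test of family (a) contributes at most $\gamma_m$. The probability that $\theta$ is ever rejected is thus at most
$$\sum_j\mathbb P(\Omega_j^c)+\sum_m\gamma_m+\sum_j\varepsilon\alpha v_j\le\varepsilon\alpha+(1-2\varepsilon)\alpha+\varepsilon\alpha=\alpha.\qquad∎$$

### 5.2. The preliminary estimators

Assume (F.1), and let $0<p_0\le\mathbb P(Y>t+1)$. For $k\in\{K,K^*,|K^*|\}$ and $h\le1$, let $\tilde f$ be the average of $N$ of the variables $\delta_ik((t-Y_i)/h)/(hG(Y_i))$. Its mean is $\int k(v)f(t-hv)\,dv$. The summands and their variances are bounded by $A/h$, so Bernstein's inequality gives
$$\mathbb P(|\tilde f-\mathbb E\tilde f|>y)\le2\exp\Big(-\frac{cNhy^2}{1+y}\Big),\qquad c=c(L,p_0). \tag{5.2}$$

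On $\Omega_j$, for $j\ge j_1$, replacing $G$ by $\hat G_j$ changes such an average by at most $2\rho_j$ times the average built on $|k|$. Both bandwidths in (2.3) satisfy $s_jh\ge\varepsilon\Delta_j^{-2}$. Applying (5.2) with $y=1$, we obtain the following fact, where $A=A(\varepsilon,L,p_0)$.

**(R)** For $j\ge j_1$, outside an event of probability at most $A\Delta_j^{10}$, each average in (2.3) is within $A\Delta_j^{9/8}$ of its version with the true $G$.

Let $\Omega_j'\in\mathcal A_j$ be the part of $\Omega_j$ on which
$$|\hat f_j-f(t)|\le\Delta_j^{3/4},\qquad \Big|\check f_j-\int K(v)f(t-\Delta_j^{1/4}v)\,dv\Big|\le\Delta_j^{3/4}.$$
The smoothing bias of $\hat f_j$ is $O(\beta_j^2)=O(\Delta_j\log^2j)$. Hence (5.2) and (R) give
$$\mathbb P(\Omega_j'^{\,c})=O(\Delta_j^{10}). \tag{5.3}$$
As $j\to\infty$, uniformly on $\Omega'_j$ and over the tests of stage $j$,
$$\rho_j=o(\Delta_j),\qquad \hat G_j(t+h)\to G(t),\qquad \hat\sigma_j^2\to\sigma^2,\qquad \lambda U=O(\Delta_j). \tag{5.4}$$
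Under (F.2), $\hat q_j\to q$ in the same sense.

The next lemma is where the smoothness threshold enters. Define
$$\Xi=\sup_{j\ge j_0}\frac{|\hat f_j-f(t)|}{\Delta_j},\qquad \Gamma=\sum_{m\ge2}m^3\,\mathbb P\big(\Xi>\max(\varepsilon,m-2)\big)^{1/2}.$$

**Lemma 5.2.** *Under (F.1) and (F.2), $\Gamma<\infty$. If $\varepsilon$ is small enough in terms of $L$ and $p_0$, then $\Gamma\to0$ as $j_0\to\infty$, uniformly over the pairs $(f,G)$ of Theorem 3.2.*

*Proof.* Under (F.2), $f\in\mathcal F_\eta$ for some nondecreasing $\eta=O(\operatorname{ll}^{-2})$. The first two moments of $K^*$ vanish. So the smoothing bias of $\hat f_j$ and the error in (R) add up to at most $r_j\Delta_j$, where
$$r_j=A\big(\varepsilon^{-8}\eta(\beta_j)\log^2j+\Delta_j^{1/8}\big).$$
Since $\operatorname{ll}(\beta_j)\sim\log j$, the sequence $(r_j)$ is bounded. In the setting of Theorem 3.2 it tends to zero uniformly.

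The event $\{|\hat f_j-f(t)|>x\Delta_j\}$ is empty unless $x\Delta_j\le M$. Also $s_j\beta_j\Delta_j^2\ge\varepsilon^{-3}\log j$. For $j\ge j_1$ and $x\ge2r_j$, (5.2) and (R) therefore bound its probability by
$$2j^{-c_1x^2/\varepsilon^3}+A\Delta_j^{10}\,\mathbb I_{\{\Delta_j\le M/x\}},\qquad c_1=c_1(L,p_0).$$
The stages $j<j_1$ contribute nothing when $x$ is large. For all large $x$ we get
$$\mathbb P(\Xi>x)\le2\sum_{j\ge j_0}j^{-c_1x^2/\varepsilon^3}+A\min(\Delta_{j_0},M/x)^{10}. \tag{5.5}$$
This is $O(x^{-10})$, so $\Gamma<\infty$.

In the setting of Theorem 3.2, take $\varepsilon\le c_1/2$. Once $j_0\ge j_1$ and $\sup_{j\ge j_0}r_j\le\varepsilon/2$, the bound (5.5) holds for every $x\ge\varepsilon$, and $c_1x^2/\varepsilon^3\ge2$. Its right side decreases to zero as $j_0\to\infty$. Dominated convergence completes the proof. ∎

### 5.3. Length and exclusion times

**Proof of Theorem 3.1(ii).** For large $n$, choose $j$ with $w_n\le\Delta_j<(1+\varepsilon)w_n$. Then $s_j=o(n)$ and $\log j\sim\log\log n$. By (5.3), $\mathbb P(\Omega_j'^{\,c})=O(n^{-3})$.

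The two tests $(j,\pm1,L)$ share the same estimator $f_n$. On $\Omega_j'$ its conditional mean is $f(t)+O(\Delta_j)$. By Bernstein's inequality given $\mathcal A_j$, with probability $1-O(n^{-3})$ the event $\Omega_j'$ holds and $|f_n-f(t)|\le n^{-1/3}/2$.

Any $\theta\in\hat I_n$ has survived both tests. On $\Omega_j'$, (2.4) and (5.4) give
$$|\theta-f_n|<B+\frac{\lambda V(\theta)}2+\frac{\log(2/(\varepsilon\alpha v_j))}{\lambda(n-s_j)}=\Delta_j\Big\{\frac15+\frac25\,\frac\theta{f(t)}+\frac25\Big(\frac{w_n}{\Delta_j}\Big)^{5/2}+o(1)\Big\}.$$
Since $\theta\le M$, the right side is $O(w_n)$. Consequently
$$\mathbb P\Big(\hat I_n\not\subset\big(f(t)-n^{-1/3},f(t)+n^{-1/3}\big)\Big)=O(n^{-3}). \tag{5.6}$$
On the same event of probability $1-O(n^{-3})$, we have $\theta=f(t)+o(1)$ uniformly on $\hat I_n$. The expression in braces is then at most $1+o(1)$. The Borel–Cantelli lemma gives the result. ∎

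We next study the tests of family (a). Put
$$\theta_j^\nu=f(t)+\nu(1-\varepsilon)\Delta_j,\qquad D_j^\nu=\frac{8\,\Delta_j^{5/2}}{15\,\sigma^2\sqrt{L+\nu q+\varepsilon}}.$$
Let $R_j^\nu(\gamma)$ be the first time at which (2.4) holds for the test $(j,\nu,L+\nu\hat q_j+\varepsilon)$ and the value $\theta_j^\nu$.

**Lemma 5.3.** *Assume (F.1) and (F.2). For all large $j$, on $\Omega_j'$ and for every $\gamma\in(0,1)$, this test rejects all $\theta$ with $\nu(\theta-\theta_j^\nu)\ge0$ by time $R_j^\nu(\gamma)$. Moreover, with $A=A(L,p_0)$,*
$$\mathbb E\big(R_j^\nu(\gamma)\mid\mathcal A_j\big)\le s_j+\frac{\log(1/\gamma)+\varepsilon}{(1-3\varepsilon)D_j^\nu},\qquad \mathbb E\big(R_j^\nu(\gamma)^2\mid\mathcal A_j\big)\le A\Big(1+\log\frac1\gamma\Big)^2\Delta_j^{-5}.$$

*Proof.* The slope of $S_n$ in $\theta$ is $(n-s_j)\lambda(\nu-O(\lambda U))$. By (5.4) it has the sign of $\nu$, which proves the first claim.

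Write $D=D_j^\nu$ and work conditionally on $\mathcal A_j$. The increments $\xi_i$ of $S_n(\theta_j^\nu)$ are i.i.d. and uniformly $o(1)$. By (5.4) and $\hat q_j\to q$,
$$\lambda\Delta_j\sim\tfrac52D,\qquad \tfrac12\lambda^2V(\theta_j^\nu)\sim D,\qquad (L+\nu q)h^2\le\Delta_j .$$
By (F.2) and Lemma 5.1, $\mathbb EX_i=f(t)+qh^2/5+o(\Delta_j)$. Therefore, for large $j$,
$$\mathbb E\xi_i=\lambda\Big\{(1-\varepsilon)\Delta_j-\frac{(L+\nu q)h^2}5+o(\Delta_j)\Big\}-(1+o(1))D\ge(1-3\varepsilon)D.$$
By (5.1), $\mathbb V(\xi_i)\le(2+o(1))D$. Since $\varepsilon\le1/20$,
$$\mathbb Ee^{-\xi_i/2}\le\exp\Big(-\frac{(1-3\varepsilon)D}2+\frac{(1+o(1))D}4\Big)\le e^{-D/8}.$$
Markov's inequality gives $\mathbb P(R_j^\nu(\gamma)>s_j+N)\le\gamma^{-1/2}e^{-ND/8}$. Together with $\sigma^2\le M/p_0$, this yields the bound on the second moment. At time $R_j^\nu(\gamma)$ the random walk is at most $\log(1/\gamma)+\varepsilon$, so Wald's identity gives the bound on the mean. ∎

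**Proof of Theorem 3.1(iii) and Corollary 3.4.** Let $\Delta$ be small. Let $N(\Delta)$ be the first $n$ with $\hat I_n\subset(f(t)-\Delta,f(t)+\Delta)$. By (5.6), $\mathbb E(N(\Delta)-\Delta^{-3})_+=O(1)$.

Let $\Omega'$ be the intersection of the events $\Omega_j'$ with $\Delta_j\le2\Delta^{1/2}$. By (5.3), $\mathbb P(\Omega'^{\,c})=O(\Delta^5)$. It follows that
$$\mathbb E\big[N(\Delta)\mathbb I_{\Omega'^{\,c}}\big]=O(1),\qquad \mathbb EN(\Delta^{1/2})=O(\Delta^{-3/2}). \tag{5.7}$$

By Lemma 5.2, $\Xi$ is almost surely finite. Set $\hat m=1$ if $\Xi\le\varepsilon$, and $\hat m=\lceil\Xi\rceil+1$ otherwise.

Consider $\theta\in[0,M]$ with $x=|\theta-f(t)|\in[\Delta,\Delta^{1/2}]$. The stage $j=J_{\hat m}(\theta)$ is finite. Since $\hat m>\Xi$, the numbers $\theta-\hat f_j$ and $\theta-f(t)$ have the same sign, and
$$x\ge(\hat m-\Xi)\Delta_j\ge(1-\varepsilon)\Delta_j. \tag{5.8}$$
In particular $\Delta_j\le2\Delta^{1/2}$, so $j>j_0$ for small $\Delta$. The minimality of $j$ then gives $x<(\hat m+\Xi)(1+\varepsilon)\Delta_j$. Thus
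$$\Delta_j\ge\frac x{3\hat m}\quad\text{in all cases},\qquad \Delta_j\ge\frac x{(1+\varepsilon)^2}\quad\text{if }\hat m=1. \tag{5.9}$$

On $\Omega'\cap\{\hat m=m\}$, Lemma 5.3 shows that all these values $\theta$ are rejected by the time
$$Q_m=\sum_{\nu=\pm1}\ \sum_{j:\ \Delta/(3m)\le\Delta_j\le2\Delta^{1/2}}R_j^\nu(\gamma_m)\,\mathbb I_{\Omega_j'}.$$
The same lemma, Minkowski's inequality and a geometric summation give
$$(\mathbb EQ_m^2)^{1/2}\le A_1m^3\Delta^{-5/2},\qquad A_1=A_1(\varepsilon,\alpha,L,p_0).$$
For $m\ge2$, the event $\hat m=m$ implies $\Xi>\max(\varepsilon,m-2)$. By the Cauchy–Schwarz inequality,
$$\sum_{m\ge2}\mathbb E\big[Q_m\mathbb I_{\{\hat m=m\}}\big]\le A_1\Gamma\Delta^{-5/2}. \tag{5.10}$$

On $\Omega'$ we have $N(\Delta)\le N(\Delta^{1/2})+Q_{\hat m}$. Combining (5.7), (5.10), the bound on $Q_1$ and Lemma 5.2, we obtain
$$\mathbb EN(\Delta)\le A\Delta^{-5/2}.$$
By monotonicity this holds for all $\Delta\le M$ after enlarging $A$. With Theorem 3.1(i), it proves Corollary 3.4. Finally,
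$$\mathbb E|\hat I_n|\le2\int_0^M\mathbb P(N(\Delta)>n)\,d\Delta\le2\int_0^\infty\min\Big(1,\frac A{n\Delta^{5/2}}\Big)d\Delta=O(n^{-2/5}).\qquad∎$$

**Proof of Theorem 3.2.** Let $\theta=f(t)+\nu\Delta$. We may assume $\theta\in[0,M]$, since otherwise $\tau_\theta=1$. By (5.7) and (5.10), the contribution to $\mathbb E\tau_\theta$ from outside $\Omega'\cap\{\hat m=1\}$ is at most $A_1\Gamma\Delta^{-5/2}+O(1)$.

On $\Omega'\cap\{\hat m=1\}$, (5.8) and (5.9) give
$$\tau_\theta\le\sum_{j:\ \Delta/(1+\varepsilon)^2\le\Delta_j\le2\Delta}\mathbb I_{\{J_1(\theta)=j\}\cap\Omega_j'}\,R_j^\nu(\gamma_1).$$
The events in this sum are disjoint, and the $j$-th one belongs to $\mathcal A_j$. Lemma 5.3 therefore yields
$$\limsup_{\Delta\downarrow0}\Delta^{5/2}\mathbb E\tau_\theta\le(1+\varepsilon)^5\Big\{\varepsilon+\frac{15}8\sigma^2\sqrt{L+\nu q+\varepsilon}\ \frac{\log(1/\gamma_1)+\varepsilon}{1-3\varepsilon}\Big\}+A_1\Gamma .$$
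As $\varepsilon\to0$, the first term tends to $W_\nu$ uniformly over $\sigma^2\le M/p_0$ and $|q|\le L$. Choose $\varepsilon$ so that this term is at most $W_\nu+\zeta/2$ and the second part of Lemma 5.2 applies. The constant $A_1$ does not depend on $j_0$, so we can then choose $j_0$ with $A_1\Gamma\le\zeta/2$. ∎

### 5.4. Lower bounds

We first compute the effect of a local perturbation. Let $f$ satisfy (F.1). Let $\psi$ be supported on $[-h,h]$, with $h\to0$ and $\|\psi\|_\infty\to0$. Define the density
$$g=f+\psi(\cdot-t)-\Big(\int\psi\Big)\frac{f\,\mathbb I_{(t+1,\infty)}}{\mathbb P_f(T>t+1)}. \tag{5.11}$$
The likelihood ratio of one observation is $g(Y)/f(Y)$ if $\delta=1$. If $\delta=0$, it is the ratio of the two survival functions at $Y$. It thus equals $1+\chi$, where
$$\chi=\frac{\delta\,\psi(Y-t)}{f(Y)}+O\Big(\int|\psi|\Big),\qquad\mathbb E_f\chi=0.$$
Since $(\int|\psi|)^2\le2h\int\psi^2$, we obtain
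$$\|\chi\|_\infty=O(\|\psi\|_\infty),\qquad \mathbb E_f|\chi|=O\Big(\int|\psi|\Big),\qquad \mathbb E_f\chi^2\sim\frac1{\sigma^2}\int\psi^2. \tag{5.12}$$
Expanding the logarithm gives
$$\mathrm{KL}:=-\mathbb E_f\log(1+\chi)\sim\frac1{2\sigma^2}\int\psi^2,\qquad \mathbb V_f\big(\log(1+\chi)\big)\le3\,\mathrm{KL}. \tag{5.13}$$
For fixed $G$, these estimates are uniform over any family of densities that is equicontinuous at $t$ and has $f(t)$ and $\mathbb P_f(T>t+1)$ bounded away from zero.

**Proof of Theorem 4.1.** By (F.3), $L+\nu q>0$. Fix $0<\Lambda<L+\nu q$ and take $\psi(u)=\nu(\Delta-\Lambda u^2)_+$ in (5.11). Then $g(t)=f(t)+\nu\Delta$. With $r(u)=f(t+u)-f(t)-bu$,
$$\nu\big(g(t+u)-g(t)-bu\big)=\nu r(u)-\min(\Lambda u^2,\Delta),\qquad |u|\le1.$$
This is at most $Lu^2$. It is at least $-Lu^2$ on a fixed neighbourhood of zero, because $\nu r(u)/u^2\to\nu q>\Lambda-L$. Outside that neighbourhood the same holds for small $\Delta$, by (F.3). So $g\in\mathcal F$, and (5.13) gives
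$$\mathrm{KL}\sim\frac{8\Delta^{5/2}}{15\sigma^2\sqrt\Lambda}.$$

(i) Take $\Delta=cn^{-2/5}$. By (2.2) and Pinsker's inequality, $I_n$ contains both $f(t)$ and $g(t)$ with $\mathbb P_f$-probability at least $1-2\alpha-\sqrt{n\,\mathrm{KL}/2}$. For small $c$ this is bounded away from zero.

(ii) Let $\tau=\tau_{g(t)}$, and suppose $\mathbb E_f\tau<\infty$, since otherwise there is nothing to prove. A change of measure, Jensen's inequality and Wald's identity give
$$\alpha\ge\mathbb P_g(\tau<\infty)=\mathbb E_f\prod_{i\le\tau}(1+\chi_i)\ge\exp(-\mathrm{KL}\cdot\mathbb E_f\tau).$$
Let $\Delta\to0$ and then $\Lambda\uparrow L+\nu q$.

(iii) Take $\nu=1$, and let $g_j$ and $\chi^{(j)}$ correspond to $\Delta=4^{-j}$. Put $n_j=\lfloor c_2\,2^{5j}\log j\rfloor$, so that $w_{n_j}$ is of exact order $4^{-j}$. Let $Z_j$ be the likelihood ratio of $g_j$ to $f$ on the first $n_j$ observations.

For large $j\le k$, (5.12) gives $|\mathbb E_f\chi^{(j)}\chi^{(k)}|\le A4^{-j}8^{-k}$. If $c_2$ is small enough, it follows that
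$$\mathbb E_fZ_jZ_k=\big(1+\mathbb E_f\chi^{(j)}\chi^{(k)}\big)^{n_j}\le\exp\big(\tfrac12\,8^{-(k-j)}\log j\big).$$
Let $\bar Z_J$ be the average of the $Z_j$ over $J<j\le2J$. The pairs with $|j-k|\le\log J$ contribute $O(J^{-1/2}\log J)$ to $\mathbb E_f\bar Z_J^2$. The other pairs contribute at most $1+o(1)$. Since $\mathbb E_f\bar Z_J=1$, we get $\bar Z_J\to1$ in $L^2$.

Let $E_J$ be the event that $f(t)\in I_n$ for all $n$ and $|I_{n_j}|<4^{-j}$ for all $j>J$. On $E_J$ we have $g_j(t)\notin I_{n_j}$ for $j>J$. Hence $\mathbb E_f[\bar Z_J\mathbb I_{E_J}]\le\alpha$, and so $\mathbb P_f(E_J)\le\alpha+o(1)$. The events $E_J$ increase with $J$, so their union has probability at most $\alpha$. With probability at least $1-2\alpha$, therefore, $|I_{n_j}|\ge4^{-j}$ infinitely often. ∎

**Proof of Theorem 4.2.** *A random density.* Fix $\kappa\in(0,1/4)$ and $z\in(0,1)$. Let $h_j=\kappa^j$, and let $(L_j)$ be a nonincreasing sequence in $(0,L]$. For $j\ge j_*$, put
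$$\psi_j(u)=L_j\big(h_j^2-\max(u^2,h_{j+1}^2)\big)_+,\qquad a_j=\psi_j(0)=(1-\kappa^2)L_jh_j^2.$$
Let $f_0$ be a density equal to $1/4$ on $[t-1,t+1]$, with its remaining mass beyond $t+1$. Put $\sigma_0^2=1/(4G(t))$.

Let the $\omega_j$ be independent, equal to $1$ and to $-1$ with probability $\kappa$ each, and to $0$ otherwise. Define $f_\omega$ by (5.11), with $f=f_0$ and $\psi=\sum_{j\ge j_*}\omega_j\psi_j$. For $|u|\le1$,
$$|f_\omega(t+u)-f_\omega(t)|\le\sum_jL_j\,\mathrm{Leb}\big([h_{j+1}^2,h_j^2]\cap[0,u^2]\big)\le u^2\sup\{L_j:h_{j+1}<|u|\}. \tag{5.14}$$
For large $j_*$, every $f_\omega$ therefore satisfies (F.1). Moreover $\sigma_\omega^2=f_\omega(t)/G(t)$ is uniformly as close to $\sigma_0^2$ as we wish.

Define the nondecreasing sequence
$$n_j=\Big\lfloor\frac{15\,z\,\sigma_0^2\log j}{8L_j^2h_j^5}\Big\rfloor .$$
When $\omega_j=0$, let $Z_j^\pm$ be the likelihood ratio, on the first $n_j$ observations, for changing $\omega_j$ to $\pm1$. We have $\int\psi_j^2\le\frac{16}{15}L_j^2h_j^5$. By (5.13), for large $j_*$ there is $z'<1$ such that $\log Z_j^\pm$ has mean at least $-z'\log j$ and variance at most $3\log j$. Chebyshev's inequality gives
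$$\mathbb P_{f_\omega}(Z_j^\pm<1/j)\to0,\quad\text{uniformly over }\omega\text{ with }\omega_j=0. \tag{5.15}$$

*Counting first failures.* Let $\mathbf P$ be the joint law of $\omega$ and the data. Let $I_j'$ be the set of points at distance at most $a_{j+1}$ from $I_{n_j}$. With all indices at least $j_*$, define
$$E_j=\{f_\omega(t)\in I_i'\text{ for all }i<j,\ \ f_\omega(t)\notin I_j'\},$$
$$F_j^\pm=\{\omega_j=0,\ \ f_\omega(t)\in I_{n_i}\text{ for all }i<j,\ \ f_\omega(t)\pm a_j\notin I_j'\}.$$
These events depend only on $\omega$ and the first $n_j$ observations. The events $E_j$ are disjoint.

Changing $\omega_j$ from $0$ to $\pm1$ moves $f_\omega(t)$ by $\pm a_j$, and $a_j\le a_{i+1}$ for $i<j$. With the data kept fixed, this change maps $F_j^\pm$ into $E_j$. By (5.15),
$$\mathbf P(E_j)\ge\kappa\,\mathbf E\big[Z_j^\pm\,\mathbb I_{F_j^\pm}\big]\ge\frac\kappa j\big(\mathbf P(F_j^\pm)-o(1)\big).$$
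Let $\mathcal J$ be any set of indices with $\sum_{j\in\mathcal J}1/j=\infty$. Since $\sum_j\mathbf P(E_j)\le1$, we must have
$$\liminf_{j\in\mathcal J}\mathbf P(F_j^+\cup F_j^-)=0.$$

Suppose that $\omega_j=0$, that $f_\omega(t)$ is always covered, and that neither $F_j^+$ nor $F_j^-$ occurs. Then both points $f_\omega(t)\pm a_j$ lie in $I_j'$, so $|I_{n_j}|\ge2a_j-2a_{j+1}\ge2(1-\kappa^2)a_j$. The upper limit along $\mathcal J$ of the $\mathbf P$-probability of this inequality is thus at least $1-\alpha-2\kappa$. By the reverse Fatou lemma, there is one $\omega$ for which
$$\limsup_{j\in\mathcal J}\ \mathbb P_{f_\omega}\big(|I_{n_j}|\ge2(1-\kappa^2)^2L_jh_j^2\big)\ge1-\alpha-2\kappa>0. \tag{5.16}$$

*Part (i).* Take $L_j=L$ and let $\mathcal J$ contain all indices. Since $\log\log n_j\sim\log j$, under $f_\omega$ we have
$$w_{n_j}\sim\Big(\frac{\sigma_\omega^2}{z\sigma_0^2}\Big)^{2/5}Lh_j^2 .$$
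The claim follows from (5.16) by taking $\kappa$ small, $z$ close to one and $j_*$ large.

*Part (ii).* Take $L_j=\min(L,\eta(h_{j+1}))$. By (5.14), every $f_\omega$ belongs to $\mathcal F_\eta$, with $b=q=0$. The hypothesis and the monotonicity of $\eta$ give integers $k_1<k_2<\cdots$ with $k_{i+1}\ge2k_i$ and $L_{k_i}\log^2k_i\to\infty$.

Let $\mathcal J$ be the set of integers in $\bigcup_i(k_i/2,k_i]$. Then $\sum_{j\in\mathcal J}1/j=\infty$. Since $(L_j)$ is nonincreasing, $L_j\log^2j\to\infty$ along $\mathcal J$. Finally,
$$n_j^{2/5}L_jh_j^2\ge c\,(L_j\log^2j)^{1/5}\to\infty\qquad\text{along }\mathcal J.$$
By (5.16), $n^{2/5}|I_n|$ is not bounded in probability under $f_\omega$. ∎
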